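# Finite cotype and rates of convergence for nearest neighbor regression with Banach-valued responses

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $Y=m(X)+\epsilon$ take values in a separable Banach space, where $m$ is Hölder continuous at the point of interest and the noise is independent of $X$ and square integrable. The known rate for nearest neighbor averages deteriorates with the type of the space. We show that this rate is essentially optimal for weighted averages, but that nonlinear estimates can beat it. For polynomial small ball probabilities and symmetric noise of unknown law, we obtain a polynomial almost sure rate in every space of finite cotype. In every other space, no estimate has a guaranteed rate, even if the noise law is known. For a known noise law, we also improve the exponent of the variance term, with no change in the bias term, in every uniformly convex space whose type index is below 2.

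## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$, where $X$ lies in a semi-metric space $(\mathcal F,d)$ and $Y$ in a real separable Banach space $\mathcal B$. We wish to estimate $m(x)=E(Y\mid X=x)$ at one point $x$.

The usual estimates in functional regression are weighted averages $\sum_i v_iY_i$ [4, 6, 10]. For Hilbert-valued responses, Lian [9] bounded the variance term of the $k$-nearest neighbor ($k$-NN) average by $(\log n/k)^{1/2}$, under moment conditions. He noted that a space of type $p$ adds a term $\|v\|_{\ell_p}$, which is $k^{-(1-1/p)}$ for equal weights. He left general Banach spaces open. The question matters for operator-valued responses, for example, since the trace class has only type 1.

Related work on mean estimation does not remove this term. The distribution-free bounds for general norms in [5, 11] contain a Rademacher average of the same order as the error of the sample mean. The papers [1, 14, 22] address heavy tails in various norms. Some special geometries do allow better location estimates. One can work coordinatewise in $L_p$, and the stability argument of [19] applies when the squared norm is strongly convex. Neither method is available in a general space.

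Here we determine the spaces in which a rate exists for symmetric noise. Weighted averages need nontrivial type, whereas the estimation problem needs exactly finite cotype. We then show that, for a known noise law, the type $p$ rate is never optimal in a uniformly convex space with type index below 2. This rests on a result about location families: in every space of nontrivial type, Pitman's estimator has error $O(N^{-1/2})$ from $N$ observations.

## 2. Estimation and rates of convergence

Write $\|Z\|_2=(E\|Z\|^2)^{1/2}$, and let $r_1,r_2,\dots$ be independent random signs. The space has type $p\in[1,2]$, respectively cotype $q\in[2,\infty)$, if all finite sequences satisfy

$$\Big\|\sum_j r_jy_j\Big\|_2\le C\Big(\sum_j\|y_j\|^p\Big)^{1/p},\qquad\text{respectively}\qquad \Big(\sum_j\|y_j\|^q\Big)^{1/q}\le C_q\Big\|\sum_j r_jy_j\Big\|_2 .$$

The type index $p_{\mathcal B}$ is the supremum of the types of $\mathcal B$. We put $p'=p/(p-1)$ and

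$$\phi(h)=P(d(X,x)\le h),\qquad \phi^{-1}(t)=\inf\{h:\phi(h)\ge t\},\qquad \delta_n=[\phi^{-1}(2k/n)]^\alpha .$$

Thus $\delta_n$ is the bias term of [9]. We use the same additive model $Y=m(X)+\epsilon$.

**Assumption 1.** For some $\Lambda,\alpha>0$, we have $\|m(x')-m(x)\|\le\Lambda d(x,x')^\alpha$ for all $x'$.

**Assumption 2.** $k/n\to0$ and $k/\log n\to\infty$.

**Assumption 3.** The noise is independent of $X$, with law $\mu$, mean zero and $0<\sigma:=\|\epsilon\|_2<\infty$.

We begin with the lower bounds. For $\tau>0$ let $\gamma(\beta)=\alpha\beta/(\alpha+\beta\tau)$. When $\phi(h)=h^\tau$, balancing $\delta_n$ against $k^{-\beta}$ gives $n^{-\gamma(\beta)}$.

**Theorem 1.** *(a) Suppose $p_{\mathcal B}<2$. Let $\mathcal F=[0,1]$, $x=0$ and $\phi(h)=h^\tau$. There are a function $m$ satisfying Assumption 1, a symmetric noise with $\|\epsilon\|\le1$ and $c>0$ such that, almost surely for all large $n$,*

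$$\inf_v\Big\|\sum_{i=1}^nv_iY_i-m(x)\Big\|\ge \frac{c\,n^{-\gamma(1-1/p_{\mathcal B})}}{(\log\log n)^2},$$

*where the infimum is over all probability vectors.*

*(b) Suppose $\mathcal B$ has no finite cotype, and let $\rho_n\to0$. There is a symmetric noise with $\|\epsilon\|\le1$ such that the following holds. For every sequence of estimates, possibly depending on $\mu$, there is a constant function $m$ for which $\|\hat m(x)-m(x)\|\ge\rho_n$ for all large $n$, almost surely.*

Part (a) covers weights that depend on the responses, so a better estimate must leave their convex hull.

For $z\in\mathcal B^N$, let $\bar z$ be the mean of its entries and $|z|=(N^{-1}\sum_i\|z_i\|^2)^{1/2}$. Write $\theta\mathbf 1=(\theta,\dots,\theta)$. We call Borel maps $A_N:\mathcal B^N\to\mathcal B$ a *stable average with exponents $(a,\beta)$* for $\mu$ if there are Borel functions $u_N:\mathcal B^N\to[0,\infty]$ such that

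$$\|A_N(\theta\mathbf 1+b+z)-\theta\|\le CN^a|b|+u_N(z),\qquad \|u_N(\epsilon_1,\dots,\epsilon_N)\|_2\le C\sigma N^{-\beta} \tag{2.1}$$

for all $\theta\in\mathcal B$ and $b,z\in\mathcal B^N$. The constant $C$ may depend only on $\mathcal B$ and the exponents.

To define $\hat m(x)$, divide the $k$ nearest neighbors of $x$ (ties broken by index) into $J=\lceil16\log n\rceil$ groups of size $\kappa=\lfloor k/J\rfloor$, discarding the remainder. Apply $A_\kappa$ to the responses in each group. Around each of the $J$ results, take the smallest closed ball containing more than half of them, and return the center of the smallest such ball. This selection rule is from [15, 7].

**Theorem 2.** *Suppose $\mathcal B$ has cotype $q$. Put $s=\lceil(2C_q)^q\rceil$, $\beta=1/s$ and $a=(\log_2s-1)/s$. There is a single sequence $A_N$ which is a stable average with exponents $(a,\beta)$ for every symmetric square integrable $\mu$. Under Assumptions 1–3 with symmetric noise,*

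$$\|\hat m(x)-m(x)\|=O\big((k/\log n)^a\delta_n+(\log n/k)^\beta\big)\quad\text{almost surely.} \tag{2.2}$$

With nontrivial type and a known noise law we can do more. Pitman's estimator is $T_N(y)=\bar y-\psi(y-\bar y\mathbf 1)$, where $\psi$ is a Borel version of the conditional mean of $\bar\epsilon$ given the residuals $(\epsilon_i-\bar\epsilon)_{i\le N}$. It is equivariant: $T_N(y+\theta\mathbf 1)=T_N(y)+\theta$.

**Theorem 3.** *If $\mathcal B$ has type $p>1$, there is a constant $C$ such that $\|T_N(\epsilon_1,\dots,\epsilon_N)\|_2\le C\sigma N^{-1/2}$ for every $N$ and every centered square integrable $\mu$.*

Gaussian noise on a line shows that this order cannot be improved.

To allow for bias we use uniform convexity. A uniformly convex space has some type $p>1$. Moreover, for some $q\in[2,\infty)$, its square integrable martingales satisfy

$$\sum_{j=1}^{l}\|M_j-M_{j-1}\|_2^q\le C\|M_l\|_2^q ; \tag{2.3}$$

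see [16, 18].

**Theorem 4.** *Suppose $\mathcal B$ has type $p\in(1,2)$ and satisfies (2.3). Let Assumptions 1–3 hold, with $\mu$ known. There is a stable average for $\mu$ with exponents $(q/(2p),1/2)$, and (2.2) holds with these exponents. There is also a randomized $k$-NN estimate such that, almost surely,*

$$\|\hat m(x)-m(x)\|=O\big(\delta_n+(\log n/k)^{\beta^*}\big),\qquad \beta^*=\Big(1-\frac1p\Big)\frac{p+q}{2p+q-2}>1-\frac1p. \tag{2.4}$$

**Corollary 1.** *Let $\phi(h)\ge ch^\tau$ for small $h$, and consider models satisfying Assumptions 1 and 3.*

*(a) The space $\mathcal B$ has finite cotype if and only if there are an estimate and $\gamma>0$ such that the error is $O(n^{-\gamma})$ almost surely in every such model with symmetric noise.*

*(b) If $\mathcal B$ is uniformly convex, $p_{\mathcal B}<2$ and $\mu$ is known, an almost sure error $O(n^{-\gamma})$ is attainable with some $\gamma>\gamma(1-1/p_{\mathcal B})$ that does not depend on $\mu$ or $m$.*

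**Remark 1.** The trace class has type index 1 and cotype 2 [20]. In that space every weighted average can have error at least $c(\log\log n)^{-2}$, while the estimate of Theorem 2 converges polynomially in the same model.

**Remark 2.** Some information about the noise, such as symmetry, is needed. Let $p=p_{\mathcal B}<2$, take $e_1,\dots,e_{2n}$ as in (3.2) below, and let $Y$ be uniform on $\{r_je_j:j\le 2n\}$, with unknown signs. At least $n$ signs go unobserved, and reversing them moves $EY$ by at least $n^{1/p-1}/2$. Thus, for some choice of signs, any given estimate errs by at least $n^{1/p-1}/4$ with probability at least $1/2$. For $p=1$ this does not tend to zero.

## 3. Proofs

The value of $C$ may change from line to line. For $z,z'\in\mathcal B^N$ put

$$\varrho(z,z')=|z-z'-(\bar z-\bar z')\mathbf 1|.$$

This is a pseudometric, and $\varrho(z,z')\le2|z-z'|$. Our first lemma reduces estimation to showing that two typical samples cannot be approximate translates by a large vector.

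**Lemma 1.** *Let $u:\mathcal B^N\to[0,\infty]$ be finite somewhere, and let $L>0$. Suppose that*

$$\|\bar z-\bar z'\|\le u(z)+u(z')+L\varrho(z,z')\quad\text{for all }z,z'. \tag{3.1}$$

*Then there is a Borel map $A$ with $\|A(\theta\mathbf 1+b+z)-\theta\|\le(6L+1)|b|+3u(z)$ for all $\theta,b,z$.*

*Proof.* Choose points $z^j$ such that the pairs $(z^j,u(z^j))$ are dense in the finite part of the graph of $u$. Put $V_j(y)=u(z^j)+L\varrho(z^j,y)$. Then

$$V(y):=\inf_jV_j(y)=\inf_z\{u(z)+L\varrho(z,y)\}.$$

If $V(y)>0$, let $c(y)=\bar z^j$ for the first $j$ with $V_j(y)<2V(y)$. If $V(y)=0$, take for each $l$ the first $j$ with $V_j(y)<1/l$. By (3.1) the corresponding means form a Cauchy sequence, and we let $c(y)$ be its limit.

The map $A(y)=\bar y-c(y)$ is Borel. In both cases (3.1) gives

$$\|\bar z-c(y)\|\le u(z)+L\varrho(z,y)+2V(y)\le3\{u(z)+L\varrho(z,y)\}.$$

For $y=\theta\mathbf 1+b+z$ we have $\varrho(z,y)\le2|b|$ and $A(y)-\theta=\bar b+\bar z-c(y)$. ∎

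**Lemma 2.** *Let Assumption 2 hold, and let $H$ be the distance from $x$ to its $k$-th nearest neighbor. Suppose that, given the covariates, the $J$ group estimates are independent and have root mean square error at most $\rho_n$ whenever $H\le\phi^{-1}(2k/n)$. Then $\|\hat m(x)-m(x)\|\le6\rho_n$ for all large $n$, almost surely.*

*Proof.* The closed ball of radius $\phi^{-1}(2k/n)$ has probability at least $2k/n$. By Chernoff's bound, $P(H>\phi^{-1}(2k/n))\le e^{-k/4}$, which is summable.

Outside this event, each group estimate lies within $2\rho_n$ of $m(x)$ with conditional probability at least $3/4$. By Hoeffding's inequality, more than half of them do, except with probability $e^{-J/8}\le n^{-2}$. The selected ball then has radius at most $4\rho_n$ and contains one of these estimates. The Borel–Cantelli lemma completes the proof. ∎

*Proof of Theorem 1.* By the Maurey–Pisier theorem [12], an infinite-dimensional space contains, for every $N$, vectors satisfying

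$$\tfrac12\|c\|_{\ell_p}\le\Big\|\sum_{j\le N}c_je_j\Big\|\le\|c\|_{\ell_p},\qquad c\in\mathbb R^N, \tag{3.2}$$

with $p=p_{\mathcal B}$. If it has no finite cotype, the same holds with $p=\infty$.

(a) Subspaces of finite codimension have the same type index. Mazur's construction of basic sequences therefore gives a unit vector $e_0$ and systems $(e_{lj})_{j\le N_l}$ satisfying (3.2), with $N_l=2^{2^l}$, such that the following holds. On their joint closed span, the natural projections onto $\mathbb Re_0$ and onto the span of each system have norm at most 4.

Set $m(t)=t^\alpha e_0$ and $\epsilon=\sum_l(2l^2)^{-1}r_le_{l,I_l}$. Here $I_l$ is uniform on $\{1,\dots,N_l\}$, and all variables are independent.

Let $l=O(\log\log n)$ be the first index with $N_l\ge n^4$. The $n$ observed values of $I_l$ are distinct except with probability $n^{-2}$. Hence, almost surely for large $n$ and simultaneously for all $v$,

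$$\Big\|\sum_iv_iY_i\Big\|\ge\frac14\max\Big\{\sum_iv_iX_i^\alpha,\ \frac{\|v\|_{\ell_p}}{4l^2}\Big\}.$$

Put $\beta=1-1/p$ and $h=n^{-\beta/(\alpha+\beta\tau)}$. Almost surely for large $n$, at most $2nh^\tau$ covariates lie in $[0,h]$. If they carry at least half the weight, Hölder's inequality gives $\|v\|_{\ell_p}\ge\frac12(2nh^\tau)^{-\beta}\ge h^\alpha/4$. Otherwise $\sum_iv_iX_i^\alpha\ge h^\alpha/2$. Since $h^\alpha=n^{-\gamma(\beta)}$, this proves (a).

(b) Choose increasing integers $n_l$ such that $\rho_n\le2^{-l-2}$ for $n>n_l$. Then choose $N_l$ with $(1-2^{-n-1})^{N_l}\le2^{-n}$ for all $n\le n_l$. Take systems $(e_{lj})_{j\le N_l}$ satisfying (3.2) with $p=\infty$.

Let $\epsilon=\sum_l2^{-l}\sum_jr_{lj}e_{lj}$. Draw the constant value $\theta$ of $m$ independently from the same law.

Fix $n\in(n_{l-1},n_l]$. Reveal all signs of $\theta$ and of the noises at levels other than $l$. At level $l$, reveal only the sum of the sign of $\theta$ and the sign of the noise, for each coordinate and observation. This information determines the responses.

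Let $Z$ count the coordinates in which all $n$ sums vanish. It is binomial with parameters $N_l$ and $2^{-n}$. Conditionally on the revealed information, $\theta$ is uniform on $2^Z$ points at mutual distances at least $2^{-l}$. Hence

$$P(\|\hat m(x)-\theta\|<2^{-l-1})\le E2^{-Z}=(1-2^{-n-1})^{N_l}\le2^{-n}.$$

Since $\rho_n\le2^{-l-1}$, the Borel–Cantelli lemma and Fubini's theorem give a fixed $\theta$ as required. ∎

*Proof of Theorem 2.* Consider square integrable random elements $\xi,\xi'\in\mathcal B^N$ and $\theta\in\mathcal B$. Call $(\xi,\xi',\theta)$ an *admissible triple of length $N$* if $\xi$ and $\xi'$ have the same law and this law is invariant under sign changes of the entries. Put

$$R=\|\theta\|_2,\qquad \delta^2=E|\xi'-\xi-\theta\mathbf 1|^2,\qquad \sigma_0^2=E|\xi|^2.$$

*Step 1: A triple of length $2^sN$ yields one of length $N$ with $R'\ge2R$, $\delta'\le s\delta$ and $\sigma_0'=\sigma_0$.*

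Index the entries by $(r,i)\in\{-1,1\}^s\times\{1,\dots,N\}$, and let $D_j$ multiply the entry $(r,i)$ by $r_j$. Start with $Z_0$ distributed as $\xi$. For $j=1,\dots,s$, draw $(\zeta_j,\theta_j)$ from the conditional law of $(\xi',\theta)$ given $\xi=D_jZ_{j-1}$, and put $Z_j=D_j\zeta_j$.

By sign invariance and induction, each $Z_j$ is distributed as $\xi$, and $(D_jZ_{j-1},D_jZ_j,\theta_j)$ is distributed as $(\xi,\xi',\theta)$. The triangle inequality gives

$$E\Big|Z_s-Z_0-\sum_jD_j(\theta_j\mathbf 1)\Big|^2\le s^2\delta^2.$$

Thus the block labelled $r$ has moved by approximately $\sum_jr_j\theta_j$, and every sign pattern occurs with the same vectors $\theta_j$.

Now choose $r$ uniformly and independently, and take the triple

$$\Big(Z_0(r,\cdot),\ Z_s(r,\cdot),\ \sum_jr_j\theta_j\Big).$$

It is admissible, with $\sigma_0'=\sigma_0$ and $\delta'\le s\delta$. Applying cotype conditionally on the $\theta_j$, and then Hölder's inequality, we get

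$$R'^2\ge C_q^{-2}s^{2/q-1}\sum_jE\|\theta_j\|^2=C_q^{-2}s^{2/q}R^2\ge4R^2.$$

*Step 2: Iteration.* Let $N=2^{st}$. After $t$ applications of Step 1 the length is 1, and the triangle inequality gives $2^tR\le2\sigma_0+s^t\delta$. With $\eta=2N^{-\beta}$, this reads $R\le\eta\sigma_0+N^a\delta$. Put $L=\sqrt2N^a$ and

$$c(z,z')=\|\bar z-\bar z'\|^2-L^2\varrho(z,z')^2. \tag{3.3}$$

Taking $\theta=\bar\xi'-\bar\xi$, we obtain

$$Ec(\xi,\xi')\le2\eta^2E|\xi|^2 \tag{3.4}$$

whenever $\xi$ and $\xi'$ have the same sign-invariant, square integrable law.

*Step 3: Duality.* Let $\mathcal Z\subset\mathcal B^N$ be finite and invariant under sign changes, and write $rz=(r_iz_i)_i$. We claim that there is $w:\mathcal Z\to\mathbb R$ with

$$w(z)+w(z')\ge c(z,z'),\qquad E_rw(rz)\le\eta^2|z|^2\qquad(z,z'\in\mathcal Z). \tag{3.5}$$

If not, Farkas' lemma gives nonnegative measures $\pi$ on $\mathcal Z^2$ and $\lambda$ on $\mathcal Z$ with two properties. The sum of the two marginals of $\pi$ is the sign average of $\lambda$, and $\int c\,d\pi>\eta^2\int|z|^2d\lambda$. Symmetrizing $\pi$ in its two arguments and normalizing it contradicts (3.4).

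The constraints (3.5) force $0\le w(z)\le2^N\eta^2|z|^2$. A diagonal argument therefore gives a solution on a countable, dense, sign-invariant set $\mathcal Z$. Define

$$u(y)=\inf_{z\in\mathcal Z}\big\{\sqrt{w(z)}+(1+2L)|y-z|\big\}.$$

The function $\sqrt w$ satisfies (3.1) on $\mathcal Z$. Since $\|\bar y-\bar z\|+L\varrho(y,z)\le(1+2L)|y-z|$, the function $u$ satisfies (3.1) everywhere. Also, $u$ is continuous and $u\le\sqrt w$ on $\mathcal Z$, so $E_ru(ry)^2\le\eta^2|y|^2$ for every $y$. For any symmetric $\mu$ this gives $\|u(\epsilon_1,\dots,\epsilon_N)\|_2\le\eta\sigma$.

Lemma 1 now yields (2.1), with a map that does not depend on $\mu$. For general $N$, use the first $2^{st}$ entries, with $t$ maximal. This changes only the constant.

*Step 4: Regression.* Given the covariates, the noises of the neighbors are independent with law $\mu$. On $\{H\le\phi^{-1}(2k/n)\}$, the biases $b_i=m(X_i)-m(x)$ have norm at most $\Lambda\delta_n$. By (2.1), each group estimate has root mean square error $O(\kappa^a\delta_n+\kappa^{-\beta})$. Lemma 2 gives (2.2). ∎

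For the remaining theorems $\mathcal B$ has type $p>1$, and we use two consequences of this. First, by symmetrization, independent centered variables satisfy

$$\Big\|N^{-1}\sum_{j\le N}Z_j\Big\|_2\le CN^{-1/p'}\max_j\|Z_j\|_2. \tag{3.6}$$

Second, there is $K=K(\mathcal B)$ such that every square integrable function $F$ of finitely many independent variables $\xi_i$ satisfies

$$\Big\|\sum_i\big(E[F\mid\xi_i]-EF\big)\Big\|_2\le K\|F\|_2. \tag{3.7}$$

This is a form of Pisier's theorem [17]. That theorem says that a semigroup of convolutions by symmetric probability measures on a compact abelian group extends, on $L^2(\mathcal B)$, to a bounded holomorphic semigroup in a sector. Apply it to $\prod_i(E_i+e^{-t}(1-E_i))$ on the infinite torus, where $E_i$ integrates out the $i$-th variable. The operator in (3.7) is the coefficient of $e^{-t}$, which is recovered by integrating along a vertical segment of length $2\pi$ in the sector.

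Let $(\xi_{ij})_{i,j\le N}$ be independent with law $\mu$. For $F\in L^2(\mu^N;\mathcal B)$ define

$$VF=\frac1N\sum_jF(\xi_{1j},\dots,\xi_{Nj}),\qquad UF=\frac1{N^N}\sum_{j_1,\dots,j_N}F(\xi_{1j_1},\dots,\xi_{Nj_N}).$$

Averaging $VF$ over independent permutations within each row gives $UF$. Hence $\|UF\|_2\le\|VF\|_2\le\|F\|_2$.

**Lemma 3.** *For $I\subset\{1,\dots,N\}$ put $\mathcal D_I=\sum_{i\in I}(1-E_i)$. If $EF=0$, then $\|U\mathcal D_IF\|_2\le C\|VF\|_2$.*

*Proof.* The Hoeffding projection of degree $\nu$ in the variables of $I$ is

$$\Pi^I_\nu=\sum_{I'\subset I,\ |I'|=\nu}\ \prod_{i\in I'}(1-E_i)\prod_{i\in I\setminus I'}E_i ,$$

and $\mathcal D_I=\sum_\nu\nu\Pi_\nu^I$. We use a random partition, as in [3]. Assign each element of $I$ independently and uniformly to one of the classes $I_1,\dots,I_\nu$. A given set of size $\nu$ meets every class with probability $\nu!/\nu^\nu$. Hence

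$$\Pi_\nu^I=\frac{\nu^\nu}{\nu!}\,E\big[\Pi_1^{I_1}\cdots\Pi_1^{I_\nu}\big], \tag{3.8}$$

where the expectation is over the partition.

By (3.7), applied conditionally, $\Pi_\nu^I$ has norm at most $(3K)^\nu$. Moreover, $V\Pi^I_\nu F$ is the degree $\nu$ projection of $VF$ in the variables $\xi_{ij}$ with $i\in I$. Therefore

$$\|U\Pi_\nu^IF\|_2\le(3K)^\nu\|VF\|_2. \tag{3.9}$$

Next, $U$ is a product of averaging operators, one for each row. After $\Pi_1^{I_l}$ has been applied, averaging the rows of $I_l$ produces a mean of $N$ conditionally independent centered copies. Thus (3.6) and (3.8) give

$$\|U\Pi_\nu^IF\|_2\le(CN^{-1/p'})^\nu\|F\|_2. \tag{3.10}$$

Use (3.9) for $\nu\le p'$ and (3.10) for $\nu>p'$. For large $N$, the latter degrees contribute at most $CN^{-1}\|F\|_2$. Conditioning $VF$ on its first column shows that $N^{-1}\|F\|_2\le\|VF\|_2$. For bounded $N$, (3.9) alone suffices. ∎

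For $f:\mathcal B\to\mathcal B$, write $f_i(z)=f(z_i)$ and $\bar f=N^{-1}\sum_if_i$. Let $\iota$ be the identity map of $\mathcal B$.

**Lemma 4.** *Let $\zeta$ and $\zeta'$ each have law $\mu^N$, with a joint law invariant under simultaneous permutations of their entries. Put*

$$PF(\zeta)=E[F(\zeta')\mid\zeta],\qquad T=(1-P)\bar\iota,\qquad \Delta=\|(1-P)(\iota_1-\bar\iota)\|_2.$$

*Then $\|UT\|_2\le C(\sigma/N+\Delta)$.*

*Proof.* For centered $f\in L^2(\mu;\mathcal B)$ define

$$Sf(\zeta_1)=E[f(\zeta_1')\mid\zeta_1],\qquad Gf=N^{-1}\sum_iE_iPf_i.$$

*Step 1: For $l\le N$, we have $\|UG\sum_{j=0}^{l-1}S^jf\|_2\le K\|f\|_2$.*

Let $W_j=(\xi_{2j},\dots,\xi_{Nj})$, and let $Z_0$ have law $\mu$, independently of the array. Successively draw $Z_j$ from the conditional law of $\zeta_1'$ given $\zeta=(Z_{j-1},W_j)$. Each $Z_j$ has law $\mu$ and is independent of the later $W$'s. The chain has transition operator $S$, so

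$$E[f(Z_l)\mid W_j]=\big(E_1P(S^{l-j}f)_1\big)(W_j).$$

By (3.7), the sum of these terms over $1\le j\le l$ has norm at most $K\|f\|_2$. Averaging over permutations within rows replaces the $j$-th term by $UE_1P(S^{l-j}f)_1$. The same argument applies with any row in place of the first, and we average over the rows.

*Step 2: We have $\|UGf\|_2\le C\|V\bar f\|_2$.*

Put $f^r=N^{-1}\sum_ir_if_i$ and $I=\{i:r_i=1\}$. Then

$$Gf=P\bar f-E_r\big[(\mathcal D_I-\mathcal D_{I^c})Pf^r\big].$$

Applying the coupling independently in each column and using Jensen's inequality gives $\|VPF\|_2\le\|VF\|_2$ for all $F$. Also $\|Vf^r\|_2\le2\|V\bar f\|_2$, because a subsum of independent centered variables is a conditional expectation of the full sum. The claim now follows from Lemma 3.

*Step 3: We bound $UT$ in terms of itself.*

Let $g^{(i)}=(1-P)(\iota_i-\bar\iota)$, so that $\|g^{(i)}\|_2=\Delta$ and $P\iota_i=\iota_i-T-g^{(i)}$. Since $E_i\iota_i=0$,

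$$G\iota=-T+N^{-1}\mathcal D_{\{1,\dots,N\}}T-N^{-1}\sum_iE_ig^{(i)}.$$

As $T$ is centered and $\|T\|_2\le2\sigma$, Lemma 3 gives

$$\|UT\|_2\le\|UG\iota\|_2+C\sigma/N+\Delta. \tag{3.11}$$

Define centered functions by $t(\zeta_1)=E[T\mid\zeta_1]$ and $g(\zeta_1)=E[g^{(1)}\mid\zeta_1]$. Then $\|g\|_2\le\Delta$ and $(1-S)\iota=t+g$. Hence

$$\iota=S^j\iota+\sum_{i=0}^{j-1}S^i(t+g).$$

Average this identity over $0\le j<l$, where $1\le l\le N$. Apply Step 1 to the terms in $\iota$ and $g$, and Step 2 to the terms in $t$. Jensen's inequality gives $\|V\overline{S^it}\|_2\le\|V\bar t\|_2$, so

$$\|UG\iota\|_2\le K\sigma/l+K\Delta+Cl\|V\bar t\|_2.$$

By permutation invariance, $E[UT\mid\xi_{ij}]=t(\xi_{ij})/N$. The sum of these terms is $NV\bar t$, so (3.7) yields $\|V\bar t\|_2\le K\|UT\|_2/N$. Together with (3.11), this gives

$$\|UT\|_2\le C(\sigma/l+\Delta)+C_1(l/N)\|UT\|_2$$

for a constant $C_1\ge1$. If $N\ge2C_1$, take $l=\lfloor N/(2C_1)\rfloor$ and absorb the last term. Otherwise use $\|UT\|_2\le2\sigma$. ∎

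*Proof of Theorem 3.* Let $\zeta'$ be a conditionally independent copy of $\zeta$ given its residuals. Then $P$ is conditional expectation given the residuals, so $T=T_N$ and $\Delta=0$. Lemma 4 gives $\|UT_N\|_2\le C\sigma/N$. (Averages of Pitman estimators over subsamples are used in [8] to compare covariances.)

For a sample of size $k$, take $N=\lfloor\sqrt k\rfloor$ and compute $W=UT_N$ from the first $N^2$ observations. This statistic is equivariant, so $W-\bar\epsilon$ is a function of the $k$ residuals. Hence $T_k=W-E[W\mid\text{residuals}]$, and $\|T_k\|_2\le2\|W\|_2\le C\sigma k^{-1/2}$. ∎

*Proof of Theorem 4.*

*Step 1: A coupling inequality.* Let $\xi,\xi'$ be $N\times N$ arrays, each with law $\mu^{N^2}$, coupled in any way. Put $\delta=\|\varrho(\xi,\xi')\|_2$. We show that

$$\|\bar\xi'-\bar\xi\|_2\le C(\sigma/N+N^{q/p}\delta). \tag{3.12}$$

Apply one independent uniform permutation to the $N^2$ positions of both arrays. This changes neither side of (3.12). Any $N$ distinct positions then carry a pair $(\zeta,\zeta')$ with the same joint law.

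Let $Q$ be the conditional expectation operator of this pair, and put $P=l^{-1}\sum_{j=0}^{l-1}Q^j$ with $l=\lceil N^{q/p}\rceil$. Then $P$ comes from a coupling as in Lemma 4. Each $\zeta_i'-\zeta_i$ is at $L^2$ distance $\delta$ from $\bar\xi'-\bar\xi$. It follows that $\|(1-Q)(\iota_1-\bar\iota)\|_2\le2\delta$, and hence $\Delta\le2l\delta$.

We next use a martingale argument from [2, 13]. Let $\zeta^0,\dots,\zeta^l$ be the stationary chain with operator $Q$. The increments of the martingale $M_j=Q^{l-j}\bar\iota(\zeta^j)$ are distributed as $Q^{l-j}\bar\iota(\zeta')-Q^{l-j+1}\bar\iota(\zeta)$. By (2.3) and Hölder's inequality,

$$\|P\bar\iota(\zeta')-QP\bar\iota(\zeta)\|_2\le Cl^{-1/q}\|\bar\iota\|_2.$$

Telescoping gives $\|QP\bar\iota-P\bar\iota\|_2\le2\|\bar\iota\|_2/l$, and (3.6) gives $\|\bar\iota\|_2\le C\sigma N^{-1/p'}$. Consequently,

$$\|P\bar\iota(\zeta')-P\bar\iota(\zeta)\|_2\le C\sigma/N .$$

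The mean of either array is $U\bar\iota=UT+UP\bar\iota$. Thus $\|\bar\xi'-\bar\xi\|_2\le2\|UT\|_2+C\sigma/N$, and Lemma 4 proves (3.12).

*Step 2: Duality.* Define $c$ on $\mathcal B^{N^2}\times\mathcal B^{N^2}$ by (3.3), now with $L=CN^{q/p}$. For suitable constants, (3.12) gives $Ec(\xi,\xi')\le C\sigma^2/N^2$ for every coupling.

The function $c$ is continuous, and $|c(z,z')|$ is bounded by a multiple of $|z|^2+|z'|^2$. By Kantorovich duality [21, Theorem 5.10], the supremum of $Ec$ over couplings equals the infimum of $Ef(\xi)+Eg(\xi')$ over integrable $f,g$ with $f(z)+g(z')\ge c(z,z')$ everywhere.

Take a nearly optimal Borel pair, allowing the value $+\infty$ on a null set, and put $w=(f+g)/2$. Since $c$ is symmetric and vanishes on the diagonal, $w(z)+w(z')\ge c(z,z')$ and $w\ge0$. Hence $u=\sqrt w$ satisfies (3.1), and $\|u(\xi)\|_2\le C\sigma/N$.

Lemma 1 gives (2.1) with $a=q/(2p)$ and $\beta=1/2$ for square sample sizes. Other sizes are rounded down to a square. The bound (2.2) follows as in Step 4 of the proof of Theorem 2.

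*Step 3: Restoring the bias term.* Put $N=\lfloor\kappa^{1/(ap'+1)}\rfloor$ and $M=\lfloor\kappa/N\rfloor$, so that $M^{1/p'}\asymp N^a$. In each group, arrange $MN$ responses in $M$ rows of length $N$. Permute each row independently and uniformly, and average each column.

Condition on the covariates, with $H\le\phi^{-1}(2k/n)$. The $i$-th column average is

$$m(x)+\bar b+\tilde b_i+\tilde\epsilon_i .$$

Here $\bar b$ is the mean of the $MN$ biases, so $\|\bar b\|\le\Lambda\delta_n$. The term $\tilde b_i$ is a mean of $M$ independent centered vectors of norm at most $2\Lambda\delta_n$. The $\tilde\epsilon_i$ are independent, and each has the known law of a mean of $M$ noises. By (3.6),

$$\|\tilde b_i\|_2\le CM^{-1/p'}\Lambda\delta_n,\qquad\|\tilde\epsilon_i\|_2\le CM^{-1/p'}\sigma .$$

Apply the stable average for the law of $\tilde\epsilon_1$ to the column averages, and use (2.1) with $\theta=m(x)+\bar b$. The root mean square error is

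$$O\big(\delta_n+N^aM^{-1/p'}\delta_n+M^{-1/p'}N^{-1/2}\big)=O(\delta_n+N^{-a-1/2}).$$

Since $(a+\frac12)/(ap'+1)=\beta^*$, Lemma 2 gives (2.4). ∎

*Proof of Corollary 1.* We have $\delta_n=O((k/n)^{\alpha/\tau})$. In (2.2), take $k/\log n\asymp(n/\log n)^{\alpha/(\alpha+(a+\beta)\tau)}$. The error is then

$$O\big((\log n/n)^{\alpha\beta/(\alpha+(a+\beta)\tau)}\big).$$

This and Theorem 1(b) prove (a).

Balancing the two terms of (2.4) gives $O((\log n/n)^{\gamma(\beta^*)})$. For $p$ close enough to $p_{\mathcal B}$ we have $\beta^*>1-1/p_{\mathcal B}$. Since $\gamma(\cdot)$ is strictly increasing, (b) follows. ∎

## 4. Discussion

For symmetric noise, Corollary 1 identifies the response spaces to which a rate theorem like that of [9] can be extended. They are exactly the spaces of finite cotype. The proof of Theorem 2 uses only sign invariance. It therefore also covers noise that depends on $X$, provided its conditional law is symmetric with uniformly bounded second moment.

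We have not determined the best regression exponent. The order in Theorem 3 is optimal, but the exponents in (2.2) and (2.4) are not claimed to be, and the one in Theorem 2 is very small. Two questions remain open here. The first is whether Theorem 3 holds in every space of finite cotype. The second is whether the variance exponent $1/2$ and the unchanged bias $\delta_n$ can be attained together in every uniformly convex space. Finally, our stable averages come from duality arguments, and we give no efficient way to compute them.
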